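# Provably Efficient Reinforcement Learning with Function Approximation in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted Markov decision problems with an arbitrary state space and $d$ features whose span is closed under the Bellman operator. We give an algorithm that finds a near-optimal policy from polynomially many transitions at the running cost of $Q$-learning: it stores $O(d)$ numbers and performs $O(d|\mathcal A|)$ operations per transition. The learner may restart from the initial distribution, but no ergodicity, reachability or exploratory learning policy is assumed. The memory is optimal up to the precision of the stored numbers. We know of no earlier algorithm with polynomial sample complexity and memory $o(d^2)$, even in the special case of linear MDPs.

## 1. Introduction

$Q$-learning with linear function approximation keeps one weight for each of its $d$ features and takes one gradient-like step per transition. Whether so cheap a method can be trusted to solve a control problem is one of the oldest questions in reinforcement learning (Baird, 1995; Sutton, 1999). Melo, Meyn and Ribeiro (2008) prove convergence for an ergodic learning policy whose feature covariance dominates that of the greedy actions, and they point out how restrictive this is. Later algorithms explore on their own and have polynomial sample complexity, but they rely on $d\times d$ matrices, stored data or lists of past policies. For lookup tables, efficient exploration is known to need no more memory than the $Q$-function itself (Strehl et al., 2006; Jin et al., 2018).

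We prove the same for linear function approximation, whenever the span of the features is closed under the Bellman operator (Theorem 2). The algorithm keeps six weight vectors and changes them only by least-mean-squares and perceptron updates. Two ideas make this possible. A pair of random vectors, trained towards zero for different lengths of time, replaces the covariance matrix. A single policy, trained by imitation, replaces the list of past policies.

Section 2 fixes the model and the assumptions. Section 3 presents the algorithm and its analysis. Section 4 discusses the assumptions, earlier work and the limits of the result. The appendix proves the supporting lemmas.

## 2. Markov Decision Problems

An MDP $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ has a measurable state space, a finite set of $A$ actions and a discount factor $\gamma\in(0,1)$. Put $h=1/(1-\gamma)$. Observed rewards lie in $[-1,1]$ and have conditional mean $r(x,a)$. The learner knows neither $\mathsf P$ nor $r$. At each step it either acts in the current state or restarts from an unknown initial distribution $\rho$.

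All functions below are measurable. For bounded $f$ on $\mathcal X$, bounded $q$ on $\mathcal X\times\mathcal A$ and a stationary policy $\pi$, write
$$(\mathsf Pf)(x,a)=\int f(y)\,\mathsf P_a(x,dy),\qquad (\pi q)(x)=\sum_a\pi(x,a)q(x,a).$$
For a measure $\mu$, we write $\mu(q)$ for the integral and $\|q\|_\mu$ for the $L^2(\mu)$ norm.

The *occupancy measure* $\mu_\pi$ is the law of the last state-action pair obtained by restarting, following $\pi$, and stopping with probability $1-\gamma$ after each choice of action. The learner can therefore sample from it. It satisfies the flow equation
$$\mu_\pi(f)=(1-\gamma)\rho(f)+\gamma\,\mu_\pi(\mathsf Pf),\tag{1}$$
as does any mixture of occupancy measures.

The expected discounted reward of $\pi$ is $J(\pi)=h\,\mu_\pi(r)$. The optimal function $Q^*$ is the fixed point of the Bellman operator
$$\mathbf Hq=r+\gamma\mathsf P\big(\max_a q(\cdot,a)\big).$$
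With $V^*=\max_aQ^*(\cdot,a)$, the optimal value is $J^*=\rho(V^*)$. A policy is *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$.

### 2.1. Linear Function Approximation

At the current state $x$, the learner can evaluate features $\phi(x,a)\in\mathbb R^d$ with Euclidean norm at most $1$. Define
$$Q_\theta=\phi^\top\theta,\qquad V_\theta=\max_aQ_\theta(\cdot,a),\qquad \omega_\theta=V_\theta+V_{-\theta}.$$
Thus $\omega_\theta(x)\ge0$ is the spread of $Q_\theta$ over the actions at $x$.

Let $\mathcal Q=\{Q_\theta:\theta\in\mathbb R^d\}$. We assume *linear Bellman completeness*:
$$\mathbf H\mathcal Q\subseteq\mathcal Q.\tag{2}$$
We also assume one of the two usual normalizations, for a known $B\ge1$.

* **(N1)** Every $q\in\mathcal Q$ equals $Q_\theta$ for some $\theta$ with $\|\theta\|\le B\|q\|_\infty$ (as in Golowich and Moitra, 2024a).
* **(N2)** The model is a *linear MDP* (Jin et al., 2020). That is, $\mathsf P_a(x,\cdot)=\sum_i\phi_i(x,a)\nu_i$ for signed measures $\nu_i$ of total variation at most $B$, and $r=Q_\theta$ with $\|\theta\|\le B$. In this case (2) is automatic.

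Let $\mathcal F$ be the vector space of bounded functions $f$ on $\mathcal X$ with $\mathsf Pf\in\mathcal Q$. By (2), $r=\mathbf H0$ and $Q^*=\lim_n\mathbf H^n0$ lie in $\mathcal Q$, and every $V_\theta$ lies in $\mathcal F$. In a linear MDP, $\mathcal F$ contains all bounded functions. In general it is much smaller, and it need not be closed under clipping.

Put $C=4dB$. Lemma 4 provides a probability measure $\lambda\ge\rho/2$, used only in the analysis, such that
$$f\in\mathcal F\quad\Longrightarrow\quad\mathsf Pf=Q_\theta\ \text{ for some }\theta\text{ with }\|\theta\|\le C\lambda(|f|).\tag{3}$$

## 3. Reinforcement Learning in Linear Memory

The letter $z$ always denotes a standard Gaussian vector in $\mathbb R^d$. The policy $\pi_\theta$ draws a fresh $z$ at each step and takes an action maximizing $Q_{\theta+z}(x,\cdot)$, with ties broken in a fixed order.

Fix $\varepsilon\in(0,1)$ and set
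$$\beta=2hC,\quad R=12\beta\sqrt d,\quad M=6ChR,\quad\kappa=\frac{\varepsilon}{8h^2R},\quad T=\Big\lceil h\log\frac{24hR}{\varepsilon}\Big\rceil.$$
Let $K$ be the least integer $K\ge400$ with
$$K>20(d+1)\log(1+8KC^2/\kappa^2).\tag{4}$$
The remaining parameters are powers of one large integer $N$:
$$\alpha=N^{-22},\qquad n_1=N^{24},\qquad n_2=N^{32}.$$

We write $X\lesssim Y$ if $X\le pY$ for a fixed polynomial $p$ in $d,A,B,h,1/\varepsilon$ that does not involve $N$. The analysis imposes finitely many conditions of the form $p/N\le1$. We take $N$ to be a polynomial in the same quantities that meets them all, and this is what "for large $N$" means below.

The algorithm uses two update rules. Each update uses a fresh episode.

**Fit$(u,n,Y)$**, for a given occupancy measure $\mu$, starts from $u$ and repeats the following $n$ times. It draws $(x,a)\sim\mu$, obtains a target $Y$, and sets
$$u\leftarrow u+\alpha\,\phi(x,a)\big(Y-Q_u(x,a)\big).$$

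**Imitate$(\bar\mu)$** starts from $\theta=0$ and makes a number of updates drawn uniformly from $\{0,\dots,N^4-1\}$. In each it draws $(x,a)\sim\bar\mu$ and $a'\sim\pi_\theta(x,\cdot)$, and sets
$$\theta\leftarrow\theta+N^{-2}\big(\phi(x,a)-\phi(x,a')\big).$$

Initial vectors and all updates may be rounded, with an error of norm at most $\alpha^2$ each time.

Two vectors $\psi$ and $\xi$ define a *modified reward*
$$\tilde r=r+Q_\psi+s,\qquad s(x,a)=Q_\xi(x,a)-V_\xi(x)\le0.$$
The *return* $Y^\sigma$ of a policy $\sigma$ from $(x,a)$ is obtained by taking $a$ and then following $\sigma$, continuing with probability $\gamma$ after each step. It is the sum of the observed modified rewards, with the term $s$ omitted at the first step. If $U$ is the value function of $\sigma$ for the reward $\tilde r$, then
$$\mathbb E[Y^\sigma\mid x,a]=(r+Q_\psi+\gamma\mathsf PU)(x,a).\tag{5}$$

> **Algorithm 1.** Set $\theta_1=0$. For $k=1,\dots,K$:
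>
> 1. The learning policy follows $\pi_{\theta_k}$ with probability $(1+\gamma)/2$ at each step and otherwise acts uniformly. All calls to Fit in this round use its occupancy measure $\mu$.
> 2. Draw independent $z_1,z_2$. Set $\psi=\mathrm{Fit}(\beta z_1,n_1,0)$ and $\xi=\mathrm{Fit}(N^2z_2,n_2,0)$.
> 3. Set $u_0=0$ and write $\sigma_i=\pi_{N(u_i+\xi)}$. For $i=0,\dots,T-1$, set $u_{i+1}=\mathrm{Fit}(0,n_2,Y^{\sigma_i})$.
> 4. Propose the candidate $\pi^k=\sigma_T$.
> 5. Set $\theta_{k+1}=\mathrm{Imitate}\big((1-\tfrac1k)\mu_{\pi_{\theta_k}}+\tfrac1k\mu_{\pi^k}\big)$.

After step 2, the vectors $\psi$ and $\xi$ remain large only in directions that the learning policy rarely excites. Step 3 is policy iteration for the modified reward. Step 5 merges the candidate into the policy that guides the next round.

### 3.1. Analysis of One Round

Our first result says that the candidate is optimistic with constant probability, however poorly the learning policy explores.

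**Theorem 1.** *Condition on the history before round $k$. With probability at least $1/10$,*
$$\|\psi\|\le R,\qquad\|Q_\psi\|_\mu\le R/N,\qquad J(\pi^k)+h\,\mu_{\pi^k}(Q_\psi)\ge J^*-\varepsilon/2.\tag{6}$$

**Proof.** Let $\Sigma=\mu(\phi\phi^\top)$ and $\Pi_j=(I-\alpha\Sigma)^{n_j}$. These matrices are symmetric, with eigenvalues in $[0,1]$.

Consider a call to Fit that starts from $u$, makes $n_j$ updates, and has targets with conditional mean $Q_w$, where $w$ is chosen of least norm. Call it *accurate* if its output is within $N^{-3}$ of $\Pi_ju+(I-\Pi_j)w$.

Let $G$ be the function given by Lemma 6 for $\Pi_2$ and $z_2$. Let $\mathcal E$ be the event that all $T+2$ calls are accurate and
$$\|z_1\|\le10\sqrt d,\qquad\|z_2\|\le10\sqrt d,\qquad\lambda(G)\le100d/N.\tag{7}$$
We have $\alpha n_1=N^2$ and $\alpha n_2=N^{10}$. By Lemma 5(b), condition (7) and the accuracy of the first two calls imply
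$$1+\|\psi\|\le R,\qquad\|Q_\psi\|_\mu\le R/N,\qquad\|\xi\|\lesssim N^2,\qquad\|Q_\xi\|_\mu\lesssim N^{-3}.\tag{8}$$

*Step 1: on $\mathcal E$, policy iteration solves the modified problem.* Let $\tilde U$ be the optimal value function for $\tilde r$, and let $U_i\le\tilde U$ be the value function of $\sigma_i$. Since $s\le0$ and every state has an action with $s=0$, we have $|\tilde U|\le hR$.

Put $\Delta_i=3hR\gamma^i+\varepsilon/8$. We show by induction that
$$\|\mathsf P(\tilde U-U_i)\|_\infty,\quad\lambda(\tilde U-U_i),\quad\rho(\tilde U-U_i)\quad\text{are all at most }\Delta_i.\tag{9}$$
The policy $\sigma_0$ maximizes $Q_{\xi+z/N}$, so $\sigma_0s\ge-2\sqrt d/N\ge-1$. Hence $U_0\ge-2hR$, which gives (9) for $i=0$.

Assume (9) for some $i<T$. Then $\lambda(|U_i|)\le5hR$, and $U_i\in\mathcal F$ by Lemma 3. By (3), the mean target (5) is therefore $Q_{w_i}$ with
$$\|w_i\|\le B+R+5ChR\le M.\tag{10}$$
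An exact improvement step would maximize $Q_{w_i+\xi}$. The loss of $\sigma_{i+1}$ relative to that step is
$$g_i=V_{w_i+\xi}-\sigma_{i+1}Q_{w_i+\xi}\ge0,$$
and $g_i\in\mathcal F$ by Lemma 3.

Fix $x$. Let $a$ maximize $Q_{u_{i+1}+\xi+z/N}(x,\cdot)$, let $a'$ maximize $Q_{w_i+\xi}(x,\cdot)$, and put $v=\phi(x,a')-\phi(x,a)$. The choice of $a$ and the accuracy of the call give
$$v^\top(w_i+\xi)\le v^\top(w_i-u_{i+1}-z/N)\le M\|\Pi_2v\|+2N^{-3}+2\|z\|/N.$$
The parameters that define $a$ and $a'$ have the form $N^2\Pi_2z_2+y$ and $N^2\Pi_2z_2+y'$, with $\|y\|+\|y'\|\le2M+3+\|z\|$. Lemma 6 yields
$$\|\Pi_2v\|\le G(x)+2d\,(2M+3+\|z\|)/N.$$
Averaging over $z$ and $x\sim\lambda$ and using (7), we obtain $\lambda(g_i)\lesssim1/N$. By (3) and $\rho\le2\lambda$, it follows for large $N$ that
$$\|\mathsf Pg_i\|_\infty,\quad\lambda(g_i),\quad\rho(g_i)\quad\text{are all at most }\zeta:=\varepsilon/(8h^2).$$

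Let $W_i=\max_a(\tilde r+\gamma\mathsf PU_i)(\cdot,a)$. Then $W_i\ge U_i$, and $\tilde U-W_i\le\gamma\Delta_i$ by (9). Moreover,
$$U_{i+1}-U_i=\sum_{t\ge0}(\gamma\sigma_{i+1}\mathsf P)^t(W_i-U_i-g_i)\ge W_i-U_i-g_i-\gamma h\zeta.$$
Thus $0\le\tilde U-U_{i+1}\le\gamma\Delta_i+g_i+\gamma h\zeta$. Since $1+\gamma h=h$ and $\gamma\Delta_i+h\zeta=\Delta_{i+1}$, this proves (9) for $i+1$.

Now $\Delta_T\le\varepsilon/4$ and $s\le0$, so on $\mathcal E$
$$J(\pi^k)+h\,\mu_{\pi^k}(Q_\psi)\ge\rho(U_T)\ge\rho(\tilde U)-\varepsilon/4.\tag{11}$$

*Step 2: $\mathcal E$ has probability at least $0.96$.* By Markov's inequality, (7) fails with probability at most $0.03$.

The bound (10) used only (7) and the accuracy of the calls made before the one that computes $u_{i+1}$. By (8), each term of a return has magnitude $\lesssim N^2$, and the number of terms has second moment at most $2h^2$. So, given (7) and the accuracy of the earlier calls, Lemma 5(a) applies to each call with $L\lesssim N^2$.

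Since $\alpha\sqrt{n_j}\le N^{-6}$, the expected error of that call is $\lesssim N^{-4}$. It is therefore inaccurate with conditional probability $\lesssim1/N$. For large $N$, the sum over the $T+2$ calls is at most $0.01$.

*Step 3: the modified problem is optimistic with constant probability.* Write $Q^*=Q_{\theta^*}$ and define
$$D=V_{\theta^*}+V_\xi-V_{\theta^*+\xi}\in\mathcal F.$$
Subadditivity of the maximum gives $D\ge0$. Evaluating $Q_{\theta^*+\xi}$ at a maximizer of $Q_\xi$ gives $D\le2h$. Evaluating it at a maximizer of $Q^*$ gives $D\le\omega_\xi$.

By (3), $\gamma\mathsf PD=Q_b\ge0$ with $\|b\|\le\beta$. From (1), Lemma 7(a) and (8),
$$(1-\gamma)\rho(D)+\mu(Q_b)=\mu(D)\le\|\omega_\xi\|_\mu\lesssim N^{-3}.$$
Both terms on the left are nonnegative. With Lemma 5(b), we conclude that on $\mathcal E$
$$\rho(D)\lesssim N^{-3},\qquad\|(I-\Pi_1)b\|\le N^2\mu(Q_b)\lesssim1/N.\tag{12}$$

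Let $\pi'$ be the deterministic greedy policy for $Q_{\theta^*+\xi}$, and let $m=\mu_{\pi'}(\phi)$. Its actions satisfy $s+Q^*-V^*=-D$. Equation (1), applied to $V^*$, gives $J(\pi')=J^*+h\,\mu_{\pi'}(Q^*-V^*)$. Applying (1) to $D$ as well, we find
$$\rho(\tilde U)\ge h\,\mu_{\pi'}(\tilde r)=J^*+h\,\mu_{\pi'}(Q_\psi-D)=J^*-\rho(D)+h\,m^\top(\psi-b).$$
By (12) and the accuracy of the first call, on $\mathcal E$ and for large $N$,
$$\rho(\tilde U)\ge J^*-\varepsilon/4+h\,(\Pi_1m)^\top(\beta z_1-b).\tag{13}$$

The vectors $m$ and $b$ are determined by $\xi$, which is independent of $z_1$. Since $\|b\|\le\beta$, the last term of (13) is nonnegative with probability at least $\mathbb P[\mathcal N(0,1)\ge1]>0.15$. This event and $\mathcal E$ hold together with probability at least $0.11$. In that case (8), (11) and (13) give (6). $\square$

The essential point is that the bound $M$ in (10) does not depend on $N$. We can thus make $\xi$ far larger than any estimation bias. The actions that $\xi$ leaves in contention then share nearly the same unexplored component $\Pi_2\phi$, so the bias cancels when they are compared. The price is the loss $D$, which stays below $2h$ however large $\xi$ is. A random reward $Q_\psi$ of moderate size makes up for it.

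### 3.2. Convergence to a Near-Optimal Policy

It remains to show that the term $\mu_{\pi^k}(Q_\psi)$ in (6) is large in only a few rounds, although the algorithm keeps no list of earlier candidates.

**Theorem 2.** *Assume (2) and either (N1) or (N2), and let $\varepsilon,\delta\in(0,1)$. Repeating Algorithm 1 and keeping the empirically best candidate yields, with probability at least $1-\delta$, a vector $\theta$ such that $\pi_\theta$ is $\varepsilon$-optimal. The procedure*

1. *uses $\mathrm{poly}(d,A,B,h,1/\varepsilon,\log(1/\delta))$ transitions and restarts;*
2. *performs $O(dA)$ arithmetic operations and random draws per transition or restart;*
3. *stores $O(d)$ numbers, and its weight vectors need only $O(\log(2dABh/\varepsilon))$ bits per coordinate.*

**Proof.** Consider one run, and abbreviate $\mu^\circ_k=\mu_{\pi_{\theta_k}}$. Call round $k$ *good* if (6) holds. Call it *novel* if some $f\in\mathcal F$ with $0\le f\le1$ satisfies
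$$\mu_{\pi^k}(f)\ge\kappa,\qquad\sum_{j<k}\mu_{\pi^j}(f)\le\kappa/2.\tag{14}$$

*Step 1: one policy summarizes all earlier candidates.* Lemma 8 gives random numbers $\eta_j\ge0$ with $\mathbb E\eta_j\lesssim1/N$ such that, for all $f\in\mathcal F$ with $\|f\|_\infty\le1$,
$$(j-1)\mu_j^\circ(f)+\mu_{\pi^j}(f)\le j\,\mu^\circ_{j+1}(f)+jCh\,\eta_j.$$
With probability at least $0.9$ we have $\sum_j\eta_j\lesssim1/N$, and we work on this event. Summing over $j<k$ gives, simultaneously for all $k$ and all such $f\ge0$,
$$\sum_{j<k}\mu_{\pi^j}(f)\lesssim\mu_k^\circ(f)+1/N.\tag{15}$$

*Step 2: a good round is novel unless its candidate is $\varepsilon$-optimal.* Suppose round $k$ is good and $J(\pi^k)<J^*-\varepsilon$. Then $\mu_{\pi^k}(Q_\psi)>\varepsilon/(2h)$.

Let $U$ be the value function of $\pi_{\theta_k}$ for the reward $Q_\psi$. By Lemma 3, its action-value function $Q_\psi+\gamma\mathsf PU$ equals some $Q_y$. Also $U=\pi_{\theta_k}Q_y$ and $\|Q_y\|_\infty\le hR$. Equation (1), applied to $U$, gives
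$$\mu_{\pi^k}(Q_\psi)-\mu_k^\circ(Q_\psi)=\mu_{\pi^k}(Q_y-U)\le\mu_{\pi^k}(\omega_y).$$
Lemma 7 and (6) give
$$|\mu_k^\circ(Q_\psi)|\lesssim1/N,\qquad\mu_k^\circ(\omega_y)\lesssim\|\omega_y\|_\mu\lesssim\|Q_y\|_\mu\lesssim\|Q_\psi\|_\mu\lesssim1/N.$$
Take $f=\omega_y/(2hR)$, which lies in $\mathcal F$ and has values in $[0,1]$. For large $N$ we have $\mu_{\pi^k}(\omega_y)\ge\varepsilon/(4h)$, which is the first inequality in (14). The second follows from (15).

*Step 3: few rounds are novel.* Let $v_j=(1,\mu_{\pi^j}(\phi))\in\mathbb R^{d+1}$, so that $\|v_j\|^2\le2$, and define
$$\Gamma_k=\Big(\frac{\kappa}{2C}\Big)^2I+\sum_{j<k}v_jv_j^\top.$$
Suppose $f$ satisfies (14). By (1) and (3), there is a vector $c$ with $\|c\|\le C$ and $\mu_{\pi^j}(f)=c^\top v_j$ for every $j$. These numbers are nonnegative, so (14) gives $c^\top\Gamma_kc\le\kappa^2/2$.

By the Cauchy–Schwarz inequality, $v_k^\top\Gamma_k^{-1}v_k\ge2$, and hence $\det\Gamma_{k+1}\ge3\det\Gamma_k$. The determinant never decreases, and
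$$\det\Gamma_{K+1}/\det\Gamma_1\le(1+8KC^2/\kappa^2)^{d+1}.$$
By (4), fewer than $K/20$ rounds are novel.

By Theorem 1, the number of good rounds stochastically dominates a binomial variable with parameters $K$ and $1/10$. It is at least $K/20$ with probability at least $1-e^{-K/80}>0.99$. So with probability at least $0.89$, some good round is not novel and its candidate is $\varepsilon$-optimal.

*Step 4: confidence and resources.* A run uses at most polynomially many episodes, each of expected length $O(h)$. Abandon the run if its length exceeds ten times this bound on its mean, or if some $z_1$ or $z_2$ has norm above $N$. For large $N$ this has probability at most $0.2$. A run therefore still proposes an $\varepsilon$-optimal candidate with probability above $1/2$.

Make $S=\lceil\log_2(2/\delta)\rceil$ independent runs. Evaluate each candidate when it is proposed, using the identity $J(\pi)=h\mu_\pi(r)$ and $O(h^2\varepsilon^{-2}\log(KS/\delta))$ fresh episodes. Truncate these episodes after $O(h\log(4h/\varepsilon))$ steps, so that the bias is at most $\varepsilon/4$. Keep only the best candidate so far.

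By Hoeffding's inequality, all estimates are within $\varepsilon/2$ with probability at least $1-\delta/2$. The output is thus $2\varepsilon$-optimal with probability at least $1-\delta$. Running the procedure with $\varepsilon/2$ proves the guarantee and claim 1.

Choosing an action, computing $s$ and making an update each take $O(dA)$ operations, which is claim 2.

The stored vectors are $\theta_k$, $\psi$, $\xi$, the current $u_i$, the vector being trained, and the best candidate. Counters, the running return and a constant number of feature and noise vectors take $O(d)$ further space. An update of Fit increases the norm by at most $\alpha|Y|+\alpha^2$, and an update of Imitate by at most $3N^{-2}$. All weights are therefore polynomially bounded until the run ends or is abandoned. Rounding them to a grid of spacing $\alpha^2/d$ is within the allowed error, which proves claim 3. $\square$

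We add three remarks. First, applying the theorem successively with $\varepsilon=\delta=2^{-j}$ produces policies whose values converge to $J^*$ with probability 1, by the Borel–Cantelli lemma.

Second, $\Omega(d)$ bits of memory are necessary. Take $d/2$ states drawn uniformly at every step, two actions and indicator features. Let a hidden bit in each state decide which action pays $+1$ and which pays $-1$. A $0.1$-optimal policy determines at least nine tenths of these bits, so a single final memory state can serve only a $2^{-\Omega(d)}$ fraction of the instances.

Third, the theorem covers the episodic model with horizon $H\ge2$ and $d$ features per stage. Stack the features, add an absorbing state with zero features, take $\gamma=1-1/H$, and multiply the reward at stage $t$ by $\gamma^{H-t}$. Completeness is preserved, $B$ grows by at most a factor $\sqrt H$, and all values are multiplied by $\gamma^{H-1}\ge1/e$. The memory is $O(dH)$, the number of parameters of $Q^*$.

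## 4. Discussion

Completeness cannot simply be weakened to $Q^*\in\mathcal Q$. Under that assumption alone, no polynomial-time learner exists unless $\mathsf{NP}=\mathsf{RP}$ (Kane et al., 2022). Restarts take the place of ergodicity: with neither, one early action may forfeit the optimal value for good.

The contraction in the proof of Lemma 7 plays the part of the covariance condition of Melo et al. (2008). They require domination of all greedy policies at once. We need it only for the policy $\pi_{\theta_k}$, for which it holds by construction.

### 4.1. Related Work

Among first-order methods, Greedy-GQ (Maei et al., 2010) converges to stationary points under a fixed learning policy. Target-network methods have finite-sample guarantees when an exploratory policy is supplied (N. Agarwal et al., 2022; Chen et al., 2023). With suitable parameter-dependent policies, $Q$-learning stays bounded (Meyn, 2024; Liu et al., 2025), but it can have several equilibria even when $Q^*\in\mathcal Q$ (Mehta and Meyn, 2026).

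Efficient exploration in linear MDPs was obtained by Jin et al. (2020), using covariance matrices and stored transitions. The work closest to ours in aim is that of Zanette and Wainwright (2022). Their memory does not grow with the number of samples, apart from logarithms, but their second-order update makes it at least quadratic in $d$. Policy-cover methods (A. Agarwal et al., 2020) keep the list of policies that our imitation step compresses.

Under linear Bellman completeness, Zanette et al. (2020) gave a sample-efficient algorithm based on nonconvex optimization. Polynomial time was reached for a constant number of actions by Golowich and Moitra (2024a), for deterministic transitions by Wu et al. (2025) and Mhammedi et al. (2026), and for stochastic transitions with any finite action set by Fan (2026). Fan also uses linear exploration rewards. His sample bound is independent of $A$ and nearly quadratic in $1/\varepsilon$, and is much better than ours in both respects. What Theorem 2 adds is linear memory and linear work per step.

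Several of our tools are borrowed.

* The space $\mathcal F$, its closure under evaluation of perturbed linear policies, the use of full returns, and three-term functions such as $D$ come from Golowich and Moitra (2024a,b).
* Optimism with constant probability is the mechanism of linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017).
* Training away a random function to detect novelty is the idea behind randomized priors (Osband et al., 2018) and random network distillation (Burda et al., 2019).
* The imitation step matches feature expectations (Abbeel and Ng, 2004), using the perturbed loss of Berthet et al. (2020).
* The policy iteration bound follows Bertsekas and Tsitsiklis (1996), and the count of novel rounds follows Russo and Van Roy (2013).

### 4.2. Concluding Remarks

Theorem 2 shows that efficient exploration under linear Bellman completeness needs no second-order statistics and no replay. It is a result about what is possible: the polynomial has very high degree, and we do not propose these parameter values for practice. The algorithm also differs from $Q$-learning, notably in regressing on full returns. We leave open whether linear memory is compatible with a $1/\varepsilon^2$ sample bound, whether one-step targets suffice, and how the guarantee degrades when (2) holds only approximately.

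## A. Auxiliary Results

We use one fact about Gaussian smoothing several times. If $v:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and $\bar v(\theta)=\mathbb Ev(\theta+z)$, then integration by parts gives
$$\nabla\bar v(\theta)=\mathbb E\nabla v(\theta+z)=\mathbb E[v(\theta+z)z].\tag{16}$$
Since $\mathbb E|e^\top z|\le1$ for every unit vector $e$, the last expression shows that $\nabla\bar v$ is $1$-Lipschitz.

The first lemma is essentially due to Golowich and Moitra (2024a,b).

**Lemma 3.** *For all $\theta$ and $w$, we have $\pi_\theta Q_w\in\mathcal F$. For $f\in\mathcal F$, the value function of $\pi_\theta$ for the reward $Q_w(x,a)+f(x)$ lies in $\mathcal F$.*

**Proof.** For fixed $x$, the feature vector chosen by $\pi_\theta$ is almost surely the gradient of $u\mapsto V_u(x)$ at $\theta+z$. By (16), $\pi_\theta Q_w=\mathbb E[(w^\top z)V_{\theta+z}]$. Hence
$$\mathsf P\pi_\theta Q_w=\mathbb E[(w^\top z)\,\mathsf PV_{\theta+z}].$$
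This is the mean of an integrable random element of the finite-dimensional space $\mathcal Q$, so it lies in $\mathcal Q$.

It follows that the contraction $U\mapsto f+\pi_\theta(Q_w+\gamma\mathsf PU)$ maps $\mathcal F$ into itself. Since $\mathcal F$ is closed under uniform limits, it contains the fixed point. $\square$

**Lemma 4.** *Under (N1) or (N2), some probability measure $\lambda\ge\rho/2$ satisfies (3).*

**Proof.** It suffices to find $\lambda_0$ satisfying (3) with constant $2dB$, and to take $\lambda=(\lambda_0+\rho)/2$.

Under (N2), let $\lambda_0$ be proportional to $\sum_i|\nu_i|$. The vector $\theta=(\nu_i(f))_i$ satisfies $\|\theta\|\le dB\lambda_0(|f|)$.

Under (N1), we may assume that the features span a space of dimension $l\ge1$. Following Awerbuch and Kleinberg (2008), choose pairs $(x_i,a_i)$, $i\le l$, whose features have absolute determinant in that space at least half the supremum. By Cramer's rule, every feature vector is a combination of these with coefficients in $[-2,2]$. Let $\lambda_0$ be the average of the measures $\mathsf P_{a_i}(x_i,\cdot)$. For $f\in\mathcal F$,
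$$\|\mathsf Pf\|_\infty\le2\sum_i|\mathsf Pf(x_i,a_i)|\le2d\,\lambda_0(|f|),$$
and (N1) gives the claim. $\square$

**Lemma 5.** *Let $\Sigma=\mu(\phi\phi^\top)$ and $\Pi=(I-\alpha\Sigma)^n$.*

*(a) Suppose $\mathbb E[Y\mid x,a]=Q_w(x,a)$, and $\|u\|$, $\|w\|$ and $(\mathbb EY^2)^{1/2}$ are at most $L$. Then the output of $\mathrm{Fit}(u,n,Y)$ has expected distance at most $3L\alpha\sqrt n+(n+1)\alpha^2$ from $\Pi u+(I-\Pi)w$.*

*(b) For every $u$, we have $\|Q_{\Pi u}\|_\mu\le\|u\|/\sqrt{\alpha n}$ and $\|(I-\Pi)u\|\le\alpha n\,\mu(|Q_u|)$.*

**Proof.** (a) Each update is a nonexpansive map of the weights, so rounding moves the output by at most $(n+1)\alpha^2$. We may therefore ignore rounding.

Put $\bar u_t=w+(I-\alpha\Sigma)^t(u-w)$, so that $\|\bar u_t\|\le2L$. The difference $e_t$ between the $t$-th iterate and $\bar u_t$ satisfies $e_0=0$ and
$$e_{t+1}=(I-\alpha\phi_t\phi_t^\top)e_t+\alpha\chi_t,\qquad\chi_t=\phi_t(Y_t-\phi_t^\top\bar u_t)-\Sigma(w-\bar u_t).$$
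Here $\mathbb E\chi_t=0$ and $\mathbb E\|\chi_t\|^2\le9L^2$, and $(\phi_t,\chi_t)$ is independent of $e_t$. By induction $\mathbb Ee_t=0$, so the cross term in $\mathbb E\|e_{t+1}\|^2$ vanishes. Hence $\mathbb E\|e_n\|^2\le9L^2\alpha^2n$.

(b) The first bound follows from $t(1-\alpha t)^{2n}\le1/(\alpha n)$ for $t\in[0,1]$. For the second, write $I-\Pi=\alpha\sum_{j<n}(I-\alpha\Sigma)^j\Sigma$ and note that $\|\Sigma u\|=\|\mu(\phi\,Q_u)\|\le\mu(|Q_u|)$. $\square$

The next lemma is a continuous relative of the isolation lemma of Mulmuley et al. (1987). It holds for all $y$ and $y'$ at once, so these may depend on $z$.

**Lemma 6.** *Let $\Pi$ be symmetric with norm at most $1$. There is a function $G\ge0$ on $\mathcal X$, depending on $z$, with $\mathbb EG(x)\le d/N$ for each $x$ and the following property. For all $y,y'\in\mathbb R^d$, if $a$ maximizes $Q_{N^2\Pi z+y}(x,\cdot)$ and $a'$ maximizes $Q_{N^2\Pi z+y'}(x,\cdot)$, then*
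$$\|\Pi(\phi(x,a)-\phi(x,a'))\|\le G(x)+2d(\|y\|+\|y'\|)/N.$$

**Proof.** The function $v(u)=V_{\Pi u}(x)$ is convex and $1$-Lipschitz. For the coordinate vectors $e_i$, set
$$G_i=N\big[v(z+e_i/N)+v(z-e_i/N)-2v(z)\big]\ge0,$$
and let $G(x)=\sum_iG_i$. Since $\nabla\bar v$ is $1$-Lipschitz, $\mathbb EG_i\le1/N$.

Put $p=\Pi\phi(x,a)$ and $p'=\Pi\phi(x,a')$. The choice of $a$ gives $p^\top z\ge v(z)-2\|y\|/N^2$, while $p^\top(z+e_i/N)\le v(z+e_i/N)$. Hence
$$p_i\le N[v(z+e_i/N)-v(z)]+2\|y\|/N.$$
In the same way,
$$-p_i'\le N[v(z-e_i/N)-v(z)]+2\|y'\|/N.$$
Adding these, and also exchanging the roles of $a$ and $a'$, gives $|p_i-p_i'|\le G_i+2(\|y\|+\|y'\|)/N$. Summing over $i$ finishes the proof. $\square$

Part (b) below adapts the contraction argument of Tsitsiklis and Van Roy (1997).

**Lemma 7.** *Let $\mu$ be the occupancy measure of the policy that follows $\pi$ with probability $p=(1+\gamma)/2$ and otherwise acts uniformly. For bounded $q$, let $\bar q=\sum_{t\ge0}(\gamma\mathsf P\pi)^tq$ be the action-value function of $\pi$ for the reward $q$. Then*

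*(a) $\|\omega_u\|_\mu\le2\sqrt{hA}\,\|Q_u\|_\mu$ for every $u$;*

*(b) $\|\bar q\|_\mu\le4h\|q\|_\mu$;*

*(c) $|\mu_\pi(q)|\le8h\|q\|_\mu$.*

**Proof.** Every action has probability at least $1/(2hA)$, and $\omega_u(x)^2\le2\sum_aQ_u(x,a)^2$. This gives (a).

By (1), $\gamma\mu(\mathsf Pf)\le\mu(f)$ for $f\ge0$. Together with Jensen's inequality and $p\ge\sqrt\gamma$, this yields
$$\|\gamma\mathsf P\pi q\|_\mu^2\le\gamma^2\mu\big(\mathsf P\pi(q^2)\big)\le\gamma\,\mu\big(\pi(q^2)\big)\le\frac\gamma p\,\mu(q^2)\le\sqrt\gamma\,\|q\|_\mu^2.$$
Now (b) follows from $1-\gamma^{1/4}\ge1/(4h)$.

Equation (1) also gives $(1-\gamma)\rho(f)\le\mu(f)$ for $f\ge0$. Hence
$$|\mu_\pi(q)|=(1-\gamma)|\rho(\pi\bar q)|\le\mu(\pi|\bar q|)\le2\mu(|\bar q|),$$
and (c) follows from (b). $\square$

**Lemma 8.** *Let $\bar\mu$ be a mixture of occupancy measures, let $\theta=\mathrm{Imitate}(\bar\mu)$, and put $\eta=\|\bar\mu(\pi_\theta\phi-\phi)\|$. Then $\mathbb E\eta^2\le(\sqrt d+4)/N^2$, and every $f\in\mathcal F$ satisfies*
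$$|\mu_{\pi_\theta}(f)-\bar\mu(f)|\le Ch\,\eta\,\|f\|_\infty.$$

**Proof.** Let $\ell(\theta)=\bar\mu(\mathbb EV_{\theta+z}-Q_\theta)$. By Jensen's inequality $\ell\ge0$, and $\ell(0)\le\sqrt d$. By (16), the gradient $\nabla\ell(\theta)=\bar\mu(\pi_\theta\phi-\phi)$ is $1$-Lipschitz and has norm at most $2$.

Imitate is stochastic gradient descent on $\ell$ with unbiased gradients of norm at most $2$. Allowing for rounding, its iterates satisfy
$$\mathbb E\ell(\theta^{t+1})\le\mathbb E\ell(\theta^t)-N^{-2}\,\mathbb E\|\nabla\ell(\theta^t)\|^2+4N^{-4}.$$
Summing over $t<N^4$ bounds the mean squared gradient at a uniformly chosen iterate, as in Ghadimi and Lan (2013). This is the first claim.

Let $U$ be the value function of $\pi_\theta$ for the reward $f$. By Lemma 3 and (3), $\gamma\mathsf PU=Q_y$ with $\|y\|\le Ch\|f\|_\infty$. We have $U=f+\pi_\theta Q_y$ and $(1-\gamma)\rho(U)=\mu_{\pi_\theta}(f)$. The flow equation (1) for $\bar\mu$, applied to $U$, therefore reads
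$$\bar\mu(f)+\bar\mu(\pi_\theta Q_y)=\mu_{\pi_\theta}(f)+\bar\mu(Q_y).$$
Hence $\mu_{\pi_\theta}(f)-\bar\mu(f)=y^\top\nabla\ell(\theta)$, and the second claim follows. $\square$
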